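# The Minimax Regret of On-Line Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line regression under the square loss, with signals and responses in $[-1,1]$, against polynomials of degree $d$ penalized by the sum of their squared coefficients. Vovk's algorithm guarantees regret $(d+1)\ln(T+1)$ over $T$ trials. We show that this is asymptotically optimal for $d=o(\ln T)$, whereas for $d/\ln T\to\infty$ and $d\le T$ the minimax regret is asymptotically
$$\pi^{-2}\,\ln T\,\ln(Td)\,\ln(d/\ln T).$$
Vovk's algorithm, with ridge parameter 1, does not always attain this value. It is $7/6$ times worse at $d=T$. At $d=\lceil\exp T^{1/3}\rceil$ its regret is linear, while the minimax regret is of order $T^{2/3}\ln T$. For such large degrees we use a new bound $O(d\ln T)$ that needs neither a penalty nor bounded signals. Our strategies know $T$ and the range of the responses, and we make no claim of computational efficiency.

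## 1 INTRODUCTION

In competitive on-line regression nothing stochastic is assumed about the data, and Learner is judged against the best function in a given class. Vovk [11] applied the Aggregating Algorithm (AA) with a Gaussian prior to linear functions; see also [1, 12]. We call the resulting algorithm the *Gaussian AA*. One of his applications is to the polynomials $f_w(x)=\sum_{i=0}^d w_ix^i$: if all signals and responses lie in $[-1,1]$, then
$$L_T(\text{Learner})\le\inf_w\left(L_T(w)+\|w\|^2\right)+(d+1)\ln(T+1).\tag{1}$$
Here $L_T$ is the square loss over $T$ trials and $\|w\|$ is the Euclidean norm. The lower bound in [11] does not cover (1). It fixes the dimension and lets Nature choose the vectors of attributes freely, whereas here they have the form $(1,x,\dots,x^d)$.

Inequality (1) is a simplification of a log-determinant bound, and such bounds can be estimated through eigenvalues (Seeger et al. [10]). The singular values of real Vandermonde matrices decay exponentially (Beckermann and Townsend [3]), which already leads to a bound polylogarithmic in $d$ and $T$. Similarly, Vovk [13] obtained regret $O(\ln^2T)$ for fixed classes of analytic functions from their metric entropy. These arguments leave open the minimax regret, and whether the log-determinant is the right quantity.

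We find that in general it is not. A typical result is that, for $d=T^\beta$ with $0<\beta\le1$, the best possible last term in (1) is asymptotically
$$\frac{\beta+\beta^2}{\pi^2}\ln^3T,\tag{2}$$
while the Gaussian AA with ridge parameter 1 has worst-case regret asymptotic to $\pi^{-2}(\beta+\beta^2+\beta^3/3)\ln^3T$.

The improvement comes from the fact that a competitive polynomial must be small at most of the signals. If all signals are known in advance, this can be exploited to remove the penalty altogether [2, 7, 8]. On line, Chen et al. [5] showed that without bounds on the weights and signals logarithmic regret is possible for one attribute, but sublinear regret is impossible for two or more. We show that polynomials in one variable escape this impossibility result, with regret $O(d\ln T)$.

Some of our tools are classical. Blaschke products were used for widths of analytic classes by Fisher and Micchelli [6], and weighted Fekete points and energy inequalities are standard in potential theory [9]. Indexing experts by the trials at which they receive advice is an idea of Ben-David et al. [4].

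## 2 ALGORITHM

The degree $d\ge1$ and the horizon $T$ are known, and the game is:

> FOR $t=1,\dots,T$
> > Nature announces $x_t\in[-1,1]$
> > Learner announces $p_t\in\mathbb R$
> > Nature announces $y_t\in[-1,1]$
>
> END FOR.

Learner's *regret* is $L_T(\text{Learner})-\inf_w(L_T(w)+\|w\|^2)$, and $R(d,T)$ is its minimax value. We put
$$\lambda:=\ln T,\qquad\Lambda:=\ln(Td),\qquad D:=\ln(d/\Lambda),\qquad\Delta:=\Lambda^2+\Lambda D\ln\Lambda .$$
Thus $\lambda+D=\Lambda-\ln\Lambda$. Throughout, $T$ is sufficiently large, and $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. The kernels
$$K_d(x,z):=\sum_{i=0}^d(xz)^i,\qquad K(x,z):=\frac1{1-xz}$$
and their Gram matrices are denoted by the same letters.

We use two known facts [11, 12]. First, for any pool of experts $\theta$ predicting in $[-1,1]$ and any prior on it, the AA ensures
$$L_T(\text{Learner})\le-2\ln\mathbf E\,e^{-L_T(\theta)/2}.\tag{3}$$
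Second, the Gaussian AA with ridge parameter $a$ ensures
$$L_T(\text{Learner})\le\inf_w\left(L_T(w)+a\|w\|^2\right)+\ln\det(I+K_d/a).\tag{4}$$

Our pool is built from *nodes*, which are distinct points $\xi_1,\dots,\xi_n\in(-1,1)$. Put
$$B(x):=\prod_{i=1}^n\frac{x-\xi_i}{1-\xi_ix},\qquad\ell_j(x):=\frac{B_j(x)K(x,\xi_j)}{B_j(\xi_j)K(\xi_j,\xi_j)},$$
where $B_j$ is $B$ without its $j$th factor. Suppose $D\ge0$ and let $U:=D/2$. The prior generates an expert as follows:

> draw $n\ge0$ with probability $2^{-n-1}$
> draw $v_1,\dots,v_n$ independently and uniformly from $[-U-1,U+1]$; $\xi_j:=\tanh v_j$
> draw independent standard normal $\theta_1,\dots,\theta_n,\theta'_0,\theta'_1,\dots$
> $g(x):=10n^2\sum_j\theta_j\ell_j(x)+2B(x)\sum_k\theta'_kx^k$
> at trial $t$, predict $g(x_t)$ truncated to $[-1,1]$.

The *AA with random nodes* applies the AA to this pool on the trials with $|x_t|\le\tanh U$. On each of the two remaining end intervals it runs a separate Gaussian AA with $a=1/4$. The nodes can be viewed as a guess about where the signals will fall.

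## 3 BOUNDS

All proofs are in the Appendix.

**Theorem 1** *If $\Lambda\le d\le T$, the AA with random nodes ensures that always*
$$L_T(\text{Learner})\le\inf_w\left(L_T(w)+\|w\|^2\right)+\pi^{-2}\lambda\Lambda D+O(\Delta).$$

The next theorem shows that $\pi^{-2}$ cannot be improved, and that (1) is tight for small degrees.

**Theorem 2** *If $\Lambda\le d\le T$, then $R(d,T)\ge\pi^{-2}\lambda\Lambda D-O(\Delta)$. If $d=o(\ln T)$, then $R(d,T)\sim(d+1)\ln T$.*

For $d\le T$ the relative error $\Delta/(\lambda\Lambda D)$ is $O(1/D+\ln\lambda/\lambda)$. So these theorems give the formula in the abstract, and also (2). Nature's strategy in Theorem 2 fixes all signals before the game. Knowing them in advance therefore does not help Learner to first order.

Larger degrees require another pool, whose experts also use the past signals. It allows us to drop the penalty from (1) at the price of a constant factor.

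**Theorem 3** *Learner has a strategy, with predictions in $[-1,1]$, which ensures for arbitrary real signals and responses in $[-1,1]$ that*
$$L_T(\text{Learner})\le\inf_{w\in\mathbb R^{d+1}}L_T(w)+Cd\ln T.$$

Returning to signals in $[-1,1]$ and the penalized regret, we obtain the following.

**Theorem 4** *Let $d\ge T$ and $m:=\min(\ln^2d,T)$. Then*
$$cm\ln(2T/m)\le R(d,T)\le Cm\ln T.$$

In particular, for fixed $\epsilon>0$, the expression $\lambda\Lambda D$ remains the correct order of $R(d,T)$ for $T\le d\le\exp T^{1/2-\epsilon}$.

## 4 COMPARISONS

Let $R^*(d,T)$ be the worst-case regret of the Gaussian AA with $a=1$, the strategy that gives (1). The next theorem concerns its actual regret.

**Theorem 5** *If $T\to\infty$, $D\to\infty$ and $\ln d=o(T^{1/3})$, then*
$$R^*(d,T)\sim\pi^{-2}\left(\lambda\Lambda D+D^3/3\right).$$
*If $\ln d\ge T^{1/3}$, then $R^*(d,T)\ge cT$.*

So for $d/\ln T\to\infty$ and $d=T^{o(1)}$ the Gaussian AA is asymptotically optimal. At $d=T$ the ratio $R^*/R$ tends to $7/6$. At $d=\lceil\exp T^{1/3}\rceil$ the Gaussian AA has linear regret, while $R(d,T)$ is of order $T^{2/3}\ln T$.

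The term $D^3/3$ can be interpreted as follows. Suppose each of several points is presented $N$ times. An eigenvalue $s$ of their Gram matrix contributes $\ln(1+Ns)$ to (4). For bounded responses our lower bound charges it only about $\ln(1+Ns)-\ln(1+s)$, which is at most $\ln N$. Nature can make the Gaussian AA pay the difference by moving slowly into the regions of large prior variance.

## 5 CONCLUSION

The factor $d+1$ in (1) is right for degrees well below $\ln T$. For degrees well above $\ln T$ and at most $T$ it should be replaced by $\pi^{-2}\ln(Td)\ln(d/\ln T)$. For larger degrees the log-determinant can be wrong even in order of magnitude.

We have not found the exact constant for $d$ of order $\ln T$, for $d>T$, or in Theorem 3. We also do not know whether efficient algorithms can attain our bounds.

## APPENDIX: PROOFS

### A.1 Determinants

Assume $D\ge0$. We substitute $x=\tanh u$ and keep the same names for functions of $x$ and of $u$. Then $K(u,v)=\cosh u\cosh v/\cosh(u-v)$. Put
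$$\alpha(u):=2\ln\cosh u,\qquad G(u):=-\ln\tanh|u|=\sum_{k\text{ odd}}\frac2k\,e^{-2k|u|}.$$
We have $2|u|-2\le\alpha\le2|u|$, $|\alpha'|\le2$, $\alpha''\le2$ and $\int G=\pi^2/4$. For distinct points Cauchy's determinant formula reads
$$\ln\det K(u_1,\dots,u_n)=\sum_j\alpha(u_j)-\sum_{i\ne j}G(u_i-u_j).\tag{5}$$
Let $H$ be the part of the series for $G$ with $k\le\Lambda$. Then $0\le H\le G$, $2\le H(0)=O(\ln\Lambda)$, $\int|u|H(u)\,du\le2$, and
$$\gamma:=\int H=\sum_{k\le\Lambda,\ k\text{ odd}}\frac2{k^2}=\frac{\pi^2}4-O(1/\Lambda).$$

**Lemma 1** *For a Lipschitz function $q$ and points $u_j$ in $[-U,U]$,*
$$\sum_jq(u_j)-\sum_{i,j}H(u_i-u_j)\le\frac{Q(q)}{4\gamma},\qquad Q(q):=\int_{-U}^U\left(q^2+\frac{q'^2}4\right)+\frac{q(U)^2+q(-U)^2}2 .$$

*Proof.* Consider the inner product
$$\langle q,r\rangle_k:=\int_{-U}^U\left(kqr+\frac{q'r'}{4k}\right)+\frac{q(U)r(U)+q(-U)r(-U)}2 .$$
Integration by parts gives $\langle q,e^{-2k|\cdot-v|}\rangle_k=q(v)$, and clearly $\langle q,q\rangle_k\le kQ(q)$. With $s:=\sum_jq(u_j)$, the Cauchy–Schwarz inequality gives
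$$s^2\le kQ(q)\sum_{i,j}e^{-2k|u_i-u_j|}.$$
Multiplying by $2/k^2$ and summing, we get $\sum_{i,j}H(u_i-u_j)\ge\gamma s^2/Q(q)$. It remains to maximize $s-\gamma s^2/Q(q)$. ∎

**Lemma 2** *Let $\phi$ be $0$ or $\alpha$, and let $\beta,M\ge1$ satisfy $\ln(\beta M)=O(\Lambda)$. Let $\Gamma$ be the Gram matrix of the kernel $\beta e^{(\phi(u)+\phi(v))/2}/\cosh(u-v)$ on at most $M$ points of $[-U,U]$, repetitions allowed. Then*
$$\ln\det(I+\Gamma)\le\pi^{-2}\int_{-U}^U\left(\ln(\beta M)+\phi\right)^2+O(\Delta).$$

*Proof.* The determinant is the sum of all principal minors of $\Gamma$, and at most $M^n/n!$ of them have order $n$. Put $q:=\ln(\beta M)+\phi+H(0)$. By (5), $G\ge H$ and Lemma 1, each minor of order $n$ is at most $M^{-n}e^{Q(q)/4\gamma}$. Hence $\ln\det(I+\Gamma)\le1+Q(q)/4\gamma$. Since $q=O(\Lambda)$ and $|q'|\le2$, this has the stated form. ∎

We shall also use
$$\int_{-U}^U(\lambda+\alpha)^2=\lambda\Lambda D+D^3/3+O(\Delta).\tag{6}$$

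**Lemma 3** *On each of the intervals $\pm[\tanh U,1]$, $f_w$ is within $\|w\|/T^2$ of a Taylor polynomial of degree $O(\Lambda)$. For at most $T$ signals in such an interval, $\ln\det(I+4K_d)=O(\Lambda^2)$.*

*Proof.* The interval has length at most $2\Lambda/d$, and $|f_w^{(k)}(\pm1)|\le\sqrt{d+1}\,\|w\|d^k$. So the $k$th Taylor term is at most $\sqrt{d+1}\,\|w\|(2\Lambda)^k/k!$. The last fraction is at most $2^{-k}$ for $k\ge11\Lambda$, which proves the first claim.

The Taylor polynomial is linear in $w$. Therefore all but $O(\Lambda)$ eigenvalues of $K_d$ are at most $T^{-3}$. The others are at most $T(d+1)$. ∎

**Lemma 4** *If $D\ge4$ and $\Lambda\le2T^{1/3}$, there are $n=O(\Lambda D)$ points such that, with $N:=\lfloor T/2n\rfloor$,*
$$\ln\det(I+NK_d)\ge\pi^{-2}(\lambda\Lambda D+D^3/3)-O(\Delta),$$
$$\ln\det(I+K_d)\le\pi^{-2}D^3/3+O(\Delta).$$

*Proof.* Let $p:=2(\lambda+\alpha)/\pi^2$ on $[-U+1,U-1]$ and $n:=\lfloor\int p\rfloor$. Draw $n$ independent points with density proportional to $p$. Since $\iint G(u-v)p(u)p(v)\le\frac{\pi^2}4\int p^2$, formula (5) gives
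$$\mathbf E\ln\det(TK)\ge\int(\lambda+\alpha)p-O(\Lambda)-\frac{\pi^2}4\int p^2=\pi^{-2}\int_{-U+1}^{U-1}(\lambda+\alpha)^2-O(\Lambda).$$
Fix points attaining this bound.

These points satisfy $1-|x|\ge e^2\Lambda/d$. So the positive semidefinite matrix $K-K_d$ has trace at most $nde^{-14\Lambda}\le1/T$, and $I+NK_d\succeq NK$. Replacing $T$ by $N$ costs $O(n\ln(4n))=O(\Delta)$, so (6) gives the first inequality. The second follows from $K_d\preceq K$ and Lemma 2 with $\phi=\alpha$, $\beta=1$, $M=n$. ∎

### A.2 Proof of Theorem 1

Fix $w$ and put $f:=f_w$. By (4) and Lemma 3, on each end interval Learner's loss exceeds that of $f$ by at most $\|w\|^2/4+O(\Lambda^2)$. It remains to treat the trials with $|u|\le U$.

Call such a trial *good* if $|f(x_t)|\le3$, and let $E\subset[-U,U]$ be the set of good signals. At the other trials $f$ loses at least 4, and no expert loses more.

**Interpolation.** Let $\rho(u,v):=\tanh|u-v|$, which is a metric. For nodes $u_1,\dots,u_n$ put
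$$P(u):=\cosh u\prod_i\rho(u,u_i),\qquad P_j(u):=\cosh u\prod_{i\ne j}\rho(u,u_i),\qquad\sigma_j:=P_j(u_j).$$
Let $H^2$ be the space of power series with square-summable coefficients. Its reproducing kernel is $K$, and multiplication by $B$ preserves its norm. The $\ell_j$ are the Lagrange basis of the span of the functions $K(\cdot,u_j)$. Orthogonal projection on this span gives
$$f=\sum_jf(u_j)\ell_j+BF,\qquad\|F\|\le\|w\|,\qquad|BF|\le\|w\|P,\qquad|\ell_j|\le P_j/\sigma_j.\tag{7}$$

**Choice of nodes.** Let $\{u_1,\dots,u_n\}$ maximize $\det K$ over all subsets of $E$, the empty set having determinant 1. Adding, exchanging or deleting a node cannot increase the determinant. By (5) this means
$$P\le1\ \text{ and }\ P_j\le\sigma_j\ \text{ on }E,\qquad\sigma_j\ge1.\tag{8}$$
Put
$$b_j:=\alpha(u_j)-2\sum_{i\ne j}H(u_j-u_i)=\ln\sigma_j^2+2\sum_{i\ne j}(G-H)(u_j-u_i)\ge0.\tag{9}$$
We claim that $n=O(\Lambda(D+1))$ and
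$$\lambda n+\sum_jb_j\le\pi^{-2}\lambda D^2+O(\Delta).\tag{10}$$

Let $h(u):=2\sum_iH(u-u_i)$. The function $h-\alpha$ attains its maximum on $\mathbb R$. At a node its value is at most $2H(0)$, by (9). At any other point of maximum we have $4h\le h''\le\alpha''\le2$. Hence
$$h\le\alpha+2H(0)\quad\text{everywhere}.$$
Outside $[-U,U]$, $h$ decays at least as fast as $e^{-2(|u|-U)}$, so its integral there is at most $D+2H(0)$. Since $\int h=2\gamma n$, the bound on $n$ follows.

Lemma 1 with $q=\alpha$ gives
$$\sum_jb_j\le-\sum_j\alpha(u_j)+\frac1{2\gamma}\int_{-U}^U\alpha^2+O(\Delta).\tag{11}$$
Now let $q:=\lambda-\alpha$ on $[-U,U]$, continued by constants outside. This function is 2-Lipschitz. It is also nonnegative, since $\alpha\le D\le\lambda$ on $[-U,U]$; here we use $d\le T$. Therefore
$$2\gamma\sum_jq(u_j)\le\int qh+8n\le\int_{-U}^U(\lambda-\alpha)\alpha+O(\Delta).$$
Divide by $2\gamma$ and add (11). The left side of (10) is then at most $\frac\lambda{2\gamma}\int_{-U}^U\alpha+O(\Delta)$, and $\int_{-U}^U\alpha\le D^2/2$. This proves (10).

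**Perturbing the nodes.** Put $\rho_{ij}:=\rho(u_i,u_j)$ and $\delta_j:=e^{-b_j/2-H(0)}/(4n)$. By (9),
$$\sigma_j\delta_j\le\frac1{4n},\qquad\sigma_j\delta_j\le\frac{\rho_{ij}}{4n}\quad(i\ne j).\tag{12}$$
Suppose $|v_j-u_j|\le\delta_j$ for all $j$, and mark with a tilde the objects built from the nodes $v_j$. We claim that
$$\tilde P\le3\ \text{ and }\ |\tilde\ell_j|\le9\ \text{ on }E,\qquad|f(v_j)|\le6n+\|w\|.\tag{13}$$
For $n=0$ this follows from (8), so let $n\ge1$.

Take $u\in E$ and let $u_k$ be the nearest node. For $i\ne k$ we have $\rho(u,u_i)\ge\rho_{ik}/2\ge2n\delta_i$, and so $\rho(u,v_i)\le(1+\frac1{2n})\rho(u,u_i)$. Also $\rho(u,v_k)\le\rho(u,u_k)+\delta_k$. By (8) and (12),
$$\tilde P_k(u)\le2\sigma_k,\qquad\tilde P(u)\le2\left(P(u)+\sigma_k\delta_k\right)\le3,$$
$$\tilde P_j(u)\le2P_j(u)+4\sigma_k\delta_k/\rho_{jk}\le3\sigma_j\quad(j\ne k).$$
Furthermore $\tilde\sigma_j\ge e^{-1/4}(1-\frac1{2n})^n\sigma_j\ge\sigma_j/3$. This proves the first two claims.

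In the same way (12) gives $P_k(v_k)\le2\sigma_k$, then $P(v_k)\le2\sigma_k\delta_k\le1$, and $P_j(v_k)\le4\sigma_k\delta_k/\rho_{jk}\le\sigma_j$ for $j\ne k$. Evaluating (7) at $v_k$ proves the third claim.

**The loss bound.** Let $\mathcal A$ be the event that the prior draws $n$ nodes and that they satisfy $|v_j-u_j|\le\delta_j$ for all $j$. Then
$$-2\ln\mathbf P(\mathcal A)=-2\ln\left(2^{-n-1}\prod_j\frac{2\delta_j}{D+2}\right)=\sum_jb_j+O(\Delta).$$
Condition on nodes in $\mathcal A$. The vector of values of $g$ at the good trials has the form $\Phi\theta$, where $\theta$ now lists all the normal coefficients. Truncation can only decrease the loss. For the vector $y$ of responses at these trials, Gaussian integration gives
$$-2\ln\mathbf E\,e^{-\|y-\Phi\theta\|^2/2}=\min_\theta\left(\|y-\Phi\theta\|^2+\|\theta\|^2\right)+\ln\det(I+\Phi\Phi').$$
By (7), applied to the nodes $v_j$, and by (13), we have $g=f$ for a choice of coefficients with
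$$\|\theta\|^2\le\frac{n(6n+\|w\|)^2}{100n^4}+\frac{\|w\|^2}4\le1+\frac{\|w\|^2}2 .$$
(The first fraction is absent if $n=0$.)

The matrix $\Phi\Phi'$ is the sum of two positive semidefinite matrices, and $\ln\det(I+\cdot)$ is subadditive on such matrices.

- The first has rank at most $n$ and trace $O(n^5T)$. It contributes at most $\lambda n+O(\Delta)$.
- The second has entries $4\tilde P(u)\tilde P(v)/\cosh(u-v)$, up to a change of signs of rows and the corresponding columns. By (13) its principal minors are at most those of the kernel $36/\cosh(u-v)$. By Lemma 2 it contributes at most $\pi^{-2}\lambda^2D+O(\Delta)$.

By (3) and (10), on the trials with $|u|\le U$ Learner's loss exceeds that of $f$ by at most
$$\|w\|^2/2+\pi^{-2}\lambda D(\lambda+D)+O(\Delta).$$
Adding the two end intervals completes the proof. ∎

### A.3 Proof of Theorem 2

**Lemma 5** *Let $K_d$ be the Gram matrix of $n$ points, let $N\ge1$ be an integer with $nN\le T$, and let $0<\epsilon<1$.*

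*(a) We have*
$$R(d,T)\ge(1-\epsilon^2)\left(\ln\det(I+NK_d)-\ln\det(I+K_d)-n\ln\frac{9n}{\epsilon^2}\right)-1.$$

*(b) If $K_d\succeq nI$, then $R(d,T)\ge\frac34n\ln(N/18)-1$.*

*Proof.* Nature draws $w$ from a prior under which $\|w\|\le1$ and $|f_w|\le\epsilon$ at the $n$ points. It presents only these points, each at least $N$ times. Given $w$, the responses $y_t=\pm1$ are independent with means $f_w(x_t)$.

Let $\mu_t$ be the posterior mean of $f_w(x_t)$ before $y_t$ is seen. The Kullback–Leibler divergence between two distributions on $\{-1,1\}$ with means $\mu,\nu\in[-\epsilon,\epsilon]$ is at most $(\mu-\nu)^2/(2(1-\epsilon^2))$. By the chain rule for mutual information,
$$\mathbf E\left(L_T(\text{Learner})-L_T(w)\right)\ge\sum_t\mathbf E\left(\mu_t-f_w(x_t)\right)^2\ge2(1-\epsilon^2)\,\mathcal I(w;y_1,\dots,y_T).$$
If the prior has independent parameters, this information is at least the sum of the informations about the separate parameters. Suppose a parameter is uniform on $[-r,r]$ and has an estimate with mean square error at most $v$. By the Gaussian bound on entropy, twice the information about it is at least $\ln^+(2r^2/(\pi ev))$.

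(a) Let $s_k$ be the nonzero eigenvalues of $K_d$ and $e_k$ the corresponding orthonormal eigenvectors. By the singular value decomposition, there are orthonormal $w_k$ such that the vector of values of $f_{w_k}$ at the points is $\sqrt{s_k}\,e_k$. Take $w:=\sum_kc_kw_k$, where the $c_k$ are independent and uniform on $[-r_k,r_k]$ with $r_k^2:=\epsilon^2/(n(1+s_k))$. This prior has the required properties.

If $\bar y$ is the vector of average responses at the points, then $e_k\cdot\bar y/\sqrt{s_k}$ estimates $c_k$ with mean square error at most $1/(Ns_k)$. So twice the information about $c_k$ is at least
$$\ln^+\frac{2\epsilon^2Ns_k}{\pi e\,n(1+s_k)}\ge\ln\frac{1+Ns_k}{1+s_k}-\ln\frac{9n}{\epsilon^2}.$$
Summing over $k$ proves (a).

(b) Take the $n$ values independent and uniform on $[-\frac12,\frac12]$, and let $w$ be the interpolant of least norm. Then $\|w\|\le1$ because $K_d\succeq nI$. Use $\epsilon=r=\frac12$ and $v=1/N$. ∎

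We now prove the theorem. For $0\le D<4$ its first claim is trivial, since $R(d,T)\ge0$. For $D\ge4$ it follows from Lemma 4 and Lemma 5(a) with $\epsilon^2=1/\Lambda$.

For the second claim take $n=d+1$ equally spaced points from $-1$ to $1$. Their Vandermonde determinant is $\prod_{j=1}^d(2/d)^jj!\ge e^{-O(d^2)}$. Hence
$$\ln\det(I+NK_d)\ge n\ln N-O(d^2),\qquad\ln\det(I+K_d)\le n\ln(d+2).$$
Lemma 5(a) with $N=\lfloor T/n\rfloor$ and $\epsilon^2=1/\lambda$ gives
$$R(d,T)\ge(d+1)\lambda-O(d^2+d\ln\lambda).$$
The matching upper bound is (1). ∎

### A.4 Proof of Theorem 3

If $d>T$, Learner can always predict 0, so assume $d\le T$. An expert will be a message of $O(d\ln T)$ bits, decoded on line with the help of the signals seen so far. Call a real point $x$ *good* for a polynomial $f$ if $|f(x)|\le3$.

We show that, for every $f$ of degree at most $d$ and every sequence of at most $T$ signals, some message gives $f(x_t)$ within $1/T$ at all good signals. After truncation to $[-1,1]$, this expert loses at most $O(1)$ more than $f$. Inequality (3) with the uniform prior then proves the theorem. Constant $f$ is trivial, so assume that $f$ is not constant.

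**Windows.** The set $\{x\in\mathbb R:|f(x)|\le4\}$ has at most $d$ components. Those containing good points will be called *windows*. Consider a window $J$ of length $L$. Markov's inequality, iterated, gives $|f^{(k)}|\le4(2d^2/L)^k$ on $J$. Consequently:

- each good point of $J$ is at distance at least $L/(8d^2)$ from the complement of $J$;
- $|f|\le30$ at all complex points within $r:=L/d^2$ of $J$.

Let $M:=C_0T^4$, where $C_0$ is a large absolute integer. Let $x_s$ be the first good signal in $J$. Let $s'$ be the first trial, if any, with a good signal in $J$ at distance at least $L/M$ from $x_s$.

The message contains $s$, $s'$, and $f(x_s)$ to within $1/(2T)$. Between trials $s$ and $s'$ the window is represented by the point $x_s$, and its prediction is the stored value. This is accurate to $1/T$ at the good signals in $J$, since $|f'|\le8d^2/L$.

**After trial $s'$.** Define the integer $k$ by $M^{k-1}<L\le M^k$. Since $M^{k-2}<|x_{s'}-x_s|\le M^k$, one more bit tells the expert $k$.

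From trial $s'$ on, the window is represented by the smallest interval $\tilde J$ that contains all its good points and has endpoints divisible by $M^{k-2}$. We have $\tilde J\subset J$, and $O(\ln M)$ bits locate $\tilde J$ relative to $x_s$.

Partition $\mathbb C$ by the standard grids of half-open squares of sides $M^{k+1}$ (*coarse* cells) and $M^{k-2}$ (*fine* cells). A root of $f$ is *near* if it lies in the coarse cell containing $x_s$ or in one of its eight neighbours. Write $f=f_1f_2$, where $f_1$ is the monic polynomial whose roots are the near roots $\zeta_i$, and put $g:=f_2(x_s)f_1$.

The roots of $f_2$ are at distance at least $ML$ from $x_s$. So $g=(1+O(d/M))f$ within distance $2L$ of $x_s$.

Obtain $\tilde g$ from $g$ by moving each near root to the lower left corner of its fine cell. Each root moves by at most $\delta:=2L/M$. For $x\in J$ put $m_i:=\max(|x-\zeta_i|,r)$. Then
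$$|\tilde g(x)-g(x)|\le|f_2(x_s)|\left(\prod_i(m_i+\delta)-\prod_im_i\right)\le\left((1+\delta/r)^d-1\right)|f_2(x_s)|\prod_im_i.$$
By Jensen's formula, $|f_2(x_s)|\prod_im_i\le\max_{|z-x|=r}|g(z)|=O(1)$. Hence
$$|\tilde g-f|=O(d^3/M)\le\frac1{2T}\quad\text{on }J.$$

Given the rounded roots, the expert can compute the monic polynomial with these roots and divide it by its maximal modulus on $\tilde J$. The result differs from $\tilde g$ by a complex factor of modulus at most 5. The message gives this factor to within $1/(2T)$, and the window's prediction is the real part of the resulting polynomial.

**Describing the roots.** Windows are processed in order of their trials $s'$. When a coarse cell of a given size is needed for the first time, the message lists its fine cells that contain roots, with multiplicities. Each entry takes $O(\ln M)$ bits.

At most $9d$ coarse cells are ever needed. Let $n_k\in[1,d]$ be the number of cells of side $M^k$ that contain roots. The grids are nested, so $n_k$ is nonincreasing, and the total number of entries is at most
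$$9d+\sum_{k\in\mathbb Z}(n_{k-2}-n_{k+1})\le12d.$$
The whole message therefore has $O(d\ln T)$ bits.

**Prediction.** At each trial the expert first decodes the records belonging to that trial. It then uses the prediction of the window whose representative is nearest to $x_t$. If there is none, or the message is malformed, it predicts 0.

Suppose $x_t$ is a good point of $J$. The representative of $J$ is at distance less than $L/M$ from $x_t$. All other representatives lie outside $J$, at distance at least $L/(8d^2)>L/M$. So the correct window is used. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Predicting 0 gives $R(d,T)\le T$, so it suffices to prove $R(d,T)=O(\lambda\Lambda D)$. Cover $[-1,1]$ by the two end intervals of Lemma 3 and $O(D)$ intervals of the form $\pm[1-2^{-k},1-2^{-k-1}]$. On each interval run the strategy of Theorem 3 with degree $O(\Lambda)$.

Learner's loss is at most $4T$, so only those $w$ with $L_T(w)+\|w\|^2\le4T$ matter. For them $|f_w|\le2\sqrt{T(d+1)}$ on the unit disc. The centre of each dyadic interval is at three times its half-length from the unit circle. By Cauchy's estimates and Lemma 3, on every interval $f_w$ is therefore within $1/T$ of a polynomial of degree $O(\Lambda)$.

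Replacing $f_w$ by these polynomials changes its loss by $O(1)$, since $\sum_t|y_t-f_w(x_t)|\le2T$. Each interval then contributes $O(\Lambda\lambda)$ to the regret.

**Lower bound.** Put $V:=\frac14\ln d$ and $n:=\lfloor m/160\rfloor$. Take the nodes $u_j:=V+5j/V$ for $j=1,\dots,n$; they lie in $[V,3V/2]$. As $G$ decreases on $(0,\infty)$,
$$\sum_{i\ne j}G(u_i-u_j)\le\frac V5\int G\le\frac V2,\qquad\text{so}\qquad\sigma_j^2\ge\frac{d^{1/4}}4 .$$
By (5) the diagonal entries of $K^{-1}$ are $\sigma_j^{-2}$. Hence
$$K\succeq\frac{d^{1/4}}{4n}\,I\succeq(n+1)I.$$
The trace of $K-K_d$ is at most $nd^{3/4}\exp(-2d^{1/4})\le1$. So $K_d\succeq nI$, and Lemma 5(b) with $N=\lfloor T/n\rfloor$ applies. ∎

### A.6 Proof of Theorem 5

For the upper bound, split the signals among the middle interval and the two end intervals. By Fischer's inequality the log-determinant in (4) is at most the sum of the three corresponding log-determinants. Lemmas 2 and 3, $K_d\preceq K$ and (6) give
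$$R^*(d,T)\le\pi^{-2}(\lambda\Lambda D+D^3/3)+O(\Delta).$$
The main term is of order $\Lambda^2D$, and $\Delta=o(\Lambda^2D)$.

For the lower bound, let $z(x):=(1,x,\dots,x^d)'$, $z_t:=z(x_t)$ and
$$A_t:=I+\sum_{s\le t}z_sz_s',\qquad b_t:=\sum_{s\le t}y_sz_s,\qquad h_t:=z_t'A_t^{-1}z_t.$$
The Gaussian AA predicts $p_t=b_{t-1}'A_t^{-1}z_t$, and the least penalized loss is $\sum_ty_t^2-b_T'A_T^{-1}b_T$. By the Sherman–Morrison formula the regret equals
$$\sum_t\left(y_t^2h_t-\frac{h_t}{1-h_t}\,p_t^2\right).$$
Let the responses be independent random signs, and let the signals not depend on them. Then
$$\mathbf Ep_t^2\le z_t'A_t^{-1}A_{t-1}A_t^{-1}z_t=h_t(1-h_t).$$
With $v_t(x):=z(x)'A_{t-1}^{-1}z(x)$, the expected regret is thus at least
$$\sum_th_t(1-h_t)=\sum_t\frac{v_t(x_t)}{(1+v_t(x_t))^2}.$$

Fix $\epsilon\in(0,1]$. Nature first plays $x_t=0$ for $\lceil1/\epsilon\rceil$ trials, after which $v_t(0)\le\epsilon$. Then, as long as $t\le T/2$ and $\max_xv_t(x)>\epsilon$, it plays a point with $v_t(x_t)=\epsilon$. Such a point exists by continuity.

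If this phase ends before trial $T/2$, all later trials have $v_t(x_t)\le\epsilon$. Nature then presents each point of Lemma 4 $N$ times and plays 0 on any remaining trials. Since $\sum_t\ln(1+v_t(x_t))=\ln\det A_T$, the two cases together give
$$(1+\epsilon)^2R^*(d,T)\ge\min\left\{\frac{\epsilon T}2-3,\ \ \ln\det(I+NK_d)-\ln\left(2+\frac1\epsilon\right)\right\}.$$

If $\ln d=o(T^{1/3})$, take $\epsilon:=\max(1/\Lambda,\,4\Lambda^3/T)$, which tends to 0, and apply Lemma 4. If $\ln d\ge T^{1/3}$, take $\epsilon:=1$ and use the points of Lemma 4 for the degree $d_0:=\lceil\exp T^{1/3}\rceil$. Since $K_d\succeq K_{d_0}$, both terms of the minimum are then at least $cT$. ∎
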